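# No stepsize rule makes the unrestarted Fletcher–Reeves method linearly convergent on all smooth strongly convex functions in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a twice continuously differentiable, strongly convex function on a separable Hilbert space, with condition number arbitrarily close to one, on which steepest descent converges superlinearly. From a dense set of starting points, the Fletcher–Reeves (FR) method without restarts fails to converge R-linearly on this function for every sequence of real stepsizes. Hence no line search gives the FR method a dimension-free linear rate on $\mathbb R^n$. More generally, consider the methods $\beta_k=\theta_k\beta_k^{\rm FR}$, with prescribed $\theta_k\in[0,1]$, under the line search conditions of Dai and Yuan. We prove that such a method converges R-linearly on all strongly convex functions with Lipschitz gradient in Hilbert space if and only if the averages of $1-\theta_k$ have a positive lower limit.

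## 1. Introduction

Let $H$ be a real Hilbert space, for instance $\mathbb R^n$, and let $f$ be a smooth function on $H$. A conjugate gradient method for the problem

$$\min_{x\in H} f(x) \tag{1.1}$$

generates points and directions by

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.3}$$

where $g_k=\nabla f(x_k)$. The method of Fletcher & Reeves (1964) takes $\beta_k$ equal to

$$\beta_k^{\rm FR}=\|g_k\|^2/\|g_{k-1}\|^2 . \tag{1.4}$$

The theory of the FR method is largely a study of its stepsizes $\alpha_k$. The property $\liminf\|g_k\|=0$ is due to Zoutendijk (1970) for exact line searches and to Al-Baali (1985) for strong Wolfe line searches with curvature constant below $\frac12$. Dai & Yuan (1996) obtained it under the conditions

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_k\langle g_k,d_k\rangle, \tag{1.5}$$

$$\sigma_1\langle g_k,d_k\rangle\le\langle g_{k+1},d_k\rangle\le-\sigma_2\langle g_k,d_k\rangle, \tag{1.6}$$

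where

$$0<\delta<\sigma_1<1,\qquad\sigma_2>0,\qquad\sigma_1+\sigma_2\le1. \tag{1.7}$$

They also showed that an ascent direction can occur if $\sigma_1+\sigma_2>1$.

These theorems give no rate. On smooth strongly convex functions, steepest descent converges linearly, and so does the method of Polak & Ribière (1969) with exact line searches. For the FR method, Powell (1977) explained how one poor direction can cause a long succession of short steps. Nemirovsky & Yudin (1983) gave examples on which conjugate gradients do no better than steepest descent. Das Gupta *et al* (2023) proved a non-asymptotic bound for the FR method, with a contraction factor that tends to one, and computed its worst case over a few iterations. These analyses use exact line searches. They leave open whether a better choice of stepsizes would make the FR method linearly convergent.

We prove that no choice does. In Section 3 we define a twice continuously differentiable function on an infinite-dimensional space, with minimizer $0$ and with Hessian uniformly as close to the identity as we wish. For every $\gamma\in(0,\frac12)$ and every $x_1$ in a dense set, the FR iterates satisfy

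$$\min_{k\le N+1}\|x_k\|\ge\exp\bigl(-N/(\log N)^{\gamma}\bigr)\qquad(N\ge N_0) \tag{1.8}$$

for **all real** $\alpha_1,\dots,\alpha_N$, with $N_0$ independent of them. The stepsizes may be negative, may increase $f$, and may be chosen with complete knowledge of $f$ and $N$. On the same function, steepest descent with unit stepsizes converges Q-superlinearly.

The proof also identifies what the FR method lacks. For any method with $\beta_k\ge0$, define

$$\theta_k=\beta_k/\beta_k^{\rm FR},\qquad D_N=\sum_{k=2}^N\max\{1-\theta_k,0\}. \tag{1.9}$$

A restart contributes $1$ to $D_N$, and an FR iteration contributes $0$. Consider the condition

$$\liminf_{N\to\infty}D_N/N>0. \tag{1.10}$$

Section 2 shows that (1.10) is sufficient for R-linear convergence on smooth strongly convex functions when $\theta_k\in[0,1]$ and (1.5)–(1.7) hold. Section 3 contains the main work. It shows that, on one fixed function and from a dense set of starting points, (1.10) is necessary for every nonnegative choice of $\beta_k$ and every choice of stepsizes. Section 4 derives (1.8) and the resulting characterization.

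Our negative results need infinite dimension, or a dimension that grows with $N$. They do not concern asymptotic rates in a fixed dimension or under a Lipschitz condition on the Hessian. We do not claim that the rate in (1.8) is sharp.

## 2. Sufficient conditions

The class of objective functions is the following.

**Assumptions 2.1** The function $f$ is $\mu$-strongly convex on $H$, and $\nabla f$ is Lipschitz continuous with constant $L$, where $0<\mu\le L$.

Write $e_k=f(x_k)-\min f$. Convergence is R-linear if $\limsup e_k^{1/k}<1$. Global convergence of methods with $\beta_k$ bounded by $\beta_k^{\rm FR}$ goes back to Touati-Ahmed & Storey (1990) and Gilbert & Nocedal (1992). The next proof adds a counting argument to the usual estimates. The device of pairing consecutive iterations is that of Dai & Yuan (1996).

**THEOREM 2.2** Suppose that Assumptions 2.1 hold, that $\theta_k\in[0,1]$ and $g_k\ne0$ for all $k$, and that the stepsizes satisfy (1.5)–(1.7). Then

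$$e_{N+1}\le e_1\exp\Bigl(-\frac{\delta(1-\sigma_1)^2\mu}{8L}\,\frac{D_N^2}{N}\Bigr). \tag{2.1}$$

In particular, (1.10) implies R-linear convergence.

*Proof.* Put $\rho_k=-\langle g_k,d_k\rangle/\|g_k\|^2$. Then $\rho_1=1$ and $\rho_{k+1}=1-\theta_{k+1}\langle g_{k+1},d_k\rangle/\|g_k\|^2$. Induction with (1.6) and (1.7) gives

$$0<\rho_k<\frac1{1-\sigma_1},\qquad 1-\sigma_2\rho_k\le\rho_{k+1}\le1+\sigma_1\rho_k .$$

Thus $\rho_k+\rho_{k+1}\ge1$, and so $\rho_k^2+\rho_{k+1}^2\ge\frac12$.

Let $u_k=e_k\|d_k\|^2/\|g_k\|^4$ and $U=1/(\mu(1-\sigma_1))$. We have $\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+(2\rho_k-1)\|g_k\|^2$. Since $e_k\le e_{k-1}$ and $e_k\le\|g_k\|^2/(2\mu)$,

$$u_1\le U,\qquad u_k\le\theta_k^2u_{k-1}+U. \tag{2.2}$$

Summation yields $\sum_{k=2}^N(1-\theta_k^2)u_{k-1}\le NU$, and hence

$$\sum_{k=2}^N(1-\theta_k)^2(u_{k-1}+U)\le2NU. \tag{2.3}$$

By (1.6), $(1-\sigma_1)\rho_k\|g_k\|^2\le\langle g_{k+1}-g_k,d_k\rangle\le L\alpha_k\|d_k\|^2$. With $c=\delta(1-\sigma_1)/L$, condition (1.5) therefore gives $e_{k+1}\le e_k\exp(-c\rho_k^2/u_k)$. Both $u_{k-1}$ and $u_k$ are at most $u_{k-1}+U$, so

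$$\log\frac{e_1}{e_{N+1}}\ge\frac c2\sum_{k=2}^N\frac{\rho_{k-1}^2+\rho_k^2}{u_{k-1}+U}\ge\frac c4\sum_{k=2}^N\frac1{u_{k-1}+U}\ge\frac{cD_N^2}{8NU}.$$

The last step uses (2.3) and the Cauchy–Schwarz inequality. □

## 3. Necessary conditions

Let $\xi_0,\xi_1,\dots$ be the coordinates of $[-1,1]^{\mathbb N}$, which we equip with the product of uniform probability measures. Write $E$ for the integral, and from now on let $H$ be the corresponding real $L^2$ space. Polynomials, each involving finitely many of the $\xi_j$, are dense in $H$. The measure only defines the space; the function and the iteration are deterministic.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Put $\chi_j(t)=\chi(\max\{t,0\}-j)$ for $j\ge0$. These functions are smooth. At every $t$, at most two of them are nonzero and at least one equals $1$.

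Given $\varepsilon\in(0,\frac13]$, choose numbers

$$\varepsilon/(2C_\chi)\ge\eta_0\ge\eta_1\ge\cdots>0,\qquad C_\chi=1+3\|\chi'\|_\infty+\|\chi''\|_\infty .$$

Our objective function is given by $f(0)=0$ and

$$f(x)=\frac12\|x\|^2+\frac12\sum_{j\ge0}\eta_j\,\chi_j(t(x))\,E[\xi_jx^2],\qquad t(x)=-\log\|x\|. \tag{3.1}$$

**LEMMA 3.1** The function (3.1) satisfies Assumptions 2.1 with $\mu=1-\varepsilon$ and $L=1+\varepsilon$, and its minimizer is $0$. For $x\ne0$,

$$\nabla f(x)=\Bigl(c(x)+\sum_j\eta_j\chi_j(t(x))\,\xi_j\Bigr)x, \tag{3.2}$$

where $c(x)$ is a real number. If $\eta_j\to0$, then $f$ is twice continuously differentiable and $\nabla^2f(0)=I$.

*Proof.* The function is smooth away from $0$, and $\nabla t(x)=-x/\|x\|^2$ is a multiple of $x$. This gives (3.2).

We have $\|\nabla t\|=\|x\|^{-1}$, $\|\nabla^2t\|\le\|x\|^{-2}$ and $|\xi_j|\le1$. By the product rule, the Hessian of the $j$th term of (3.1) has norm at most $C_\chi\eta_j$. It vanishes unless $|j-\max\{t,0\}|<1$. Hence $\|\nabla^2f(x)-I\|\le\varepsilon$ for $x\ne0$. Since $f(x)=O(\|x\|^2)$ and $\nabla f(x)=O(\|x\|)$, the gradient is continuous at $0$ and vanishes there. So $x\mapsto\nabla f(x)-x$ has Lipschitz constant $\varepsilon$ on $H$, which proves the first assertion.

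If $\eta_j\to0$, the same estimate gives $\|\nabla^2f(x)-I\|\to0$ as $x\to0$, which proves the last one. □

The main result of the paper is as follows.

**THEOREM 3.2** Let $x_1$ be a nonzero polynomial. Apply (1.2)–(1.3) to (3.1) with arbitrary $\alpha_k\in\mathbb R$ and $\beta_k\ge0$. Then no iterate is zero. Moreover, there is a constant $C$, depending only on $x_1$, with the following property. If $N\ge1$, $r\ge3$ and

$$\min_{k\le N+1}\|x_k\|<e^{-N/r}, \tag{3.3}$$

then

$$1+D_N\ge N\exp\bigl(-Cr^2\log^3(r/\eta_N)\bigr). \tag{3.4}$$

We prove the theorem through five lemmas. At each point $\xi$, the iteration is a product of $2\times2$ matrices of determinant one. Fast convergence brings many variables $\xi_j$ into this product. Integrating over such a variable enlarges the area spanned by the iterate and the rescaled direction. A large area obstructs further progress unless $\beta_k$ falls below $\beta_k^{\rm FR}$.

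The growth of the area is in the spirit of the theorem of Furstenberg (1963) on products of independent random matrices. That theorem does not apply here, because the stepsizes are arbitrary and may bring back any earlier variable.

Until the proof of Theorem 3.2, we fix a run of $N$ steps in which all $\beta_k$ are positive and $x_1,\dots,x_N$ are nonzero. Define

$$m_1=1,\quad m_k=m_{k-1}/\beta_k,\quad p_0=0,\quad p_k=m_kd_k,\quad w_k=m_k\|x_k\|^2,\quad t_k=t(x_k).$$

Since $\frac23\|x_k\|\le\|g_k\|\le\frac43\|x_k\|$, we have for $k<l$

$$\theta_{k+1}\cdots\theta_l=\frac{m_k\|g_k\|^2}{m_l\|g_l\|^2}\le\frac{4w_k}{w_l}. \tag{3.5}$$

Write (3.2) as $g_k=\lambda_kx_k$. Because the run is fixed, $\lambda_k$ is an affine function of $\xi$ with fixed coefficients. We have $p_k=p_{k-1}-m_kg_k$, so the column $v_k=(x_{k+1},p_k)^T$ satisfies, pointwise in $\xi$,

$$v_k=M_kv_{k-1},\qquad M_k=\begin{pmatrix}1&\alpha_k/m_k\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-m_k\lambda_k&1\end{pmatrix}. \tag{3.6}$$

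The area mentioned above is

$$a_k=\sqrt{\det E[v_kv_k^T]}=\bigl(\|x_{k+1}\|^2\|p_k\|^2-\langle x_{k+1},p_k\rangle^2\bigr)^{1/2}.$$

We say that step $k$ *uses* $\xi_j$ if $\chi_j(t_k)>0$. Otherwise $M_k$ does not depend on $\xi_j$. Let $n_j$ be the degree of $x_1$ in $\xi_j$ plus the number of steps $k\le N$ that use $\xi_j$. Then $v_0,\dots,v_N$ are polynomials of degree at most $n_j$ in $\xi_j$.

The *level* of step $k$ is an integer $j$ nearest to $\max\{t_k,0\}$, with ties broken arbitrarily. It satisfies $\chi_j(t_k)=1$ and $t_k\le j+\frac12$. Let $W_j(k)$ be the sum of $w_i$ over the steps $i\le k$ of level $j$.

Finally, for $v=(x,p)^T$ define the Wronskian

$$\omega_j(v)=p\,\partial_jx-x\,\partial_jp,\qquad\partial_j=\partial/\partial\xi_j .$$

The first lemma rests on a form of the classical Christoffel–Darboux identity, in which the stepsizes cancel.

**LEMMA 3.3** For all $j\ge0$ and $1\le k\le N$,

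$$\eta_jW_j(k)\le E\,\omega_j(v_k)\le4n_j^3a_k. \tag{3.7}$$

In particular, $a_k>0$ and $x_{k+1}\ne0$.

*Proof.* Adding a constant multiple of $p$ to $x$ does not change $\omega_j$. Replacing $p$ by $p-m\lambda x$ adds $m(\partial_j\lambda)x^2$ to it. Hence (3.6) and $p_0=0$ give

$$E\,\omega_j(v_k)=\eta_j\sum_{i\le k}\chi_j(t_i)w_i\ge\eta_jW_j(k).$$

A real or complex polynomial $q$ of degree at most $n$ in one variable satisfies

$$\|q'\|_\infty\le n^2\|q\|_\infty,\qquad\|q\|_\infty\le(n+1)(E|q|^2)^{1/2}, \tag{3.8}$$

where $\|\cdot\|_\infty$ is the maximum on $[-1,1]$. The first bound is Markov's inequality, and the second follows from the Legendre expansion (see Borwein & Erdélyi (1995)). Thus $\|\partial_jq\|\le2n_j^3\|q\|$ for polynomials $q\in H$ of degree at most $n_j$ in $\xi_j$.

Subtracting a constant multiple of $x_{k+1}$ from $p_k$ changes neither $\omega_j(v_k)$ nor $a_k$. We may therefore take them orthogonal, and then $E\,\omega_j(v_k)\le4n_j^3\|x_{k+1}\|\|p_k\|=4n_j^3a_k$. For the last assertion, let $j$ be the level of step $1$. □

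The next lemma shows that a Wronskian of definite size forces a definite increase of area.

**LEMMA 3.4** Let $Z(y)$ be a real $2\times2$ matrix of polynomials of degree at most $\nu\ge1$, with rows $X(y),P(y)$ and constant determinant $a\ge0$. With $E$ denoting the mean over $[-1,1]$, put $\hat a=\sqrt{\det E[ZZ^T]}$. Then, for $0<\tau\le1$,

$$|E[P\cdot X'-X\cdot P']|\le\tau a+(11\nu/\tau)^{2\nu+4}(\hat a-a). \tag{3.9}$$

*Proof.* If $\hat a=0$, one row is a constant multiple of the other, and both sides vanish. Suppose that $\hat a>0$. Multiplying $Z$ on the left by a constant matrix of determinant one changes neither side of (3.9). We may therefore assume that $E[ZZ^T]=\hat aI$.

Identify the rows with complex numbers, and set $A=(X-\mathrm iP)/2$ and $B=(X+\mathrm iP)/2$. For real $y$,

$$|A|^2-|B|^2=a,\qquad P\cdot X'-X\cdot P'=2\,\mathrm{Im}(\bar AA'-\bar BB'). \tag{3.10}$$

Also $E[|A|^2+|B|^2]=\hat a$, so $E|B|^2=(\hat a-a)/2$. By (3.8),

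$$b:=\|B\|_\infty^2\le2\nu^2(\hat a-a),\qquad\|BB'\|_\infty\le\nu^2b,\qquad\|AA'\|_\infty\le\nu^2(a+b).$$

Put $R=1+4\nu/\tau$ and $\Lambda=(2R+1)^{2\nu}$, so that $\Lambda\le(11\nu/\tau)^{2\nu}$. If $a\le\Lambda b$, then by (3.10) the left side of (3.9) is at most $2\nu^2(a+2b)\le6\nu^2\Lambda b$.

Suppose instead that $a>\Lambda b$. Bernstein's growth inequality gives $|q(z)|\le(2|z|+1)^\nu\|q\|_\infty$ for $z\in\mathbb C$ and $\deg q\le\nu$. Let $A^*$ and $B^*$ be the polynomials with conjugated coefficients. By (3.10), $AA^*=a+BB^*$ identically. On the disc $|z|\le R$ we have $|BB^*|\le\Lambda b<a$, so $A$ has no zero there. Summing over the zeros of $A$ gives

$$|A'/A|\le\nu/(R-1)=\tau/4\qquad\text{on }[-1,1].$$

Hence $\|AA'\|_\infty\le\tau(a+b)/4\le\tau a/2$, and the left side of (3.9) is at most $\tau a+2\nu^2b$.

In both cases the left side is at most $\tau a+12\nu^4\Lambda(\hat a-a)$, which implies (3.9). □

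We now extract many suitable variables from a fast run. Write $\eta=\eta_N$ and $\ell=\log(r/\eta)\ge1$. Choose $C_0\ge8$, depending only on $x_1$, so large that $N\ge C_0r$ has two consequences: $\sum_jn_j\le3N$, and $N/(2r)$ exceeds $t_1$ and the index of every variable in $x_1$. The first is possible because each step uses at most two variables. All constants implied by $O(\cdot)$ in the rest of this section are absolute.

**LEMMA 3.5** Suppose that (3.3) holds, with $r\ge3$ and $N\ge C_0r$. There are positive integers $\nu=O(r\ell)$ and $G=O(\ell)$, times $1\le T_0<\dots<T_J\le N$ with $J+1\ge N/(4rG)$, and distinct indices $j_1,\dots,j_J\le N$, such that for each $i\ge1$:

(a) $\xi_{j_i}$ does not occur in $x_1$ and is not used by any step $k\le T_{i-1}$;

(b) $n_{j_i}\le\nu$;

(c) $V_i:=W_{j_i}(T_i)\ge a_{T_i}/9$.

*Proof.* For each integer $h\in[N/(2r),N/r]$, let $T=T(h)$ be the first step with $t_{T+1}\ge h$. Then $1\le T\le N$, and the steps up to $T$ have levels at most $h$. Using $m_k\|g_k\|\le\frac43w_ke^{t_k}$, we find

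$$e^h\le\frac1{\|x_{T+1}\|}\le\frac{\|p_T\|}{a_T}\le\frac3{a_T}\sum_{j=0}^he^jW_j(T).$$

Since $\sum_{j\le h}e^{(j-h)/2}<3$, some $j=j(h)\le h$ satisfies

$$W_j(T)\ge e^{(h-j)/2}a_T/9. \tag{3.11}$$

As $\eta_j\ge\eta$, comparison with (3.7) gives

$$0\le h-j(h)\le\varphi(n_{j(h)}),\qquad\varphi(u):=2\log(36u^3/\eta). \tag{3.12}$$

Thus a given $j$ is chosen by at most $\varphi(n_j)+1$ values of $h$.

Take $\nu=\lceil C_1r\ell\rceil$. Since $\varphi(\nu)=O(\ell+\log C_1)$, a large absolute constant $C_1$ ensures that $\nu\ge24r(\varphi(\nu)+1)$. The function $(\varphi(u)+1)/u$ decreases for $u\ge1$. Therefore the number of $h$ with $n_{j(h)}>\nu$ is at most

$$\frac{\varphi(\nu)+1}{\nu}\sum_jn_j\le\frac N{8r}.$$

There are at least $3N/(8r)$ values of $h$ in all, so at least $N/(4r)$ of them have $n_{j(h)}\le\nu$.

List these in increasing order and keep every $G$th one, beginning with the first, where $G=\lceil\varphi(\nu)\rceil+1$. Call the retained values $h_0<\dots<h_J$, and put $T_i=T(h_i)$ and $j_i=j(h_i)$. Property (b) holds by construction, and (c) follows from (3.11).

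By (3.12), $h_{i-1}+1\le j_i\le h_i$. So the $j_i$ are distinct, and their variables do not occur in $x_1$. A step $k$ that uses $\xi_{j_i}$ has $t_k>j_i-1\ge h_{i-1}$, and hence $k>T_{i-1}$. This proves (a). Since $V_i>0$, it also shows that $T_i>T_{i-1}$. □

A variable may be used again much later, and this could undo its effect on the area. We avoid the difficulty by stopping the run at a suitable time. Fix an integer $Q\ge2$. A *chain* is a system of indices

$$0\le b_0<i_1\le b_1<i_2\le b_2<\dots<i_Q\le b_Q\le J$$

such that, for every $q$, no step $k$ with $T_{b_q}<k\le T_{b_Q}$ uses $\xi_{j_{i_q}}$.

**LEMMA 3.6** Every block of $Q^\nu$ consecutive indices in $\{1,\dots,J\}$ contains the indices $i_1,b_1,\dots,i_Q,b_Q$ of a chain.

*Proof.* We show by induction on $s$ that a block of $Q^s$ consecutive indices, ending at $b$ and containing no chain, has an index $i$ whose variable $\xi_{j_i}$ is used at least $s+1$ times up to step $T_b$. For $s=0$ this holds because $V_i>0$.

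Given such a block of length $Q^{s+1}$, divide it into $Q$ blocks of length $Q^s$, ending at $b_1<\dots<b_Q$. Let $b_0$ be the index preceding the whole block. The induction hypothesis supplies an index $i_q$ in the $q$th part. These indices do not form a chain, so for some $q$ the variable $\xi_{j_{i_q}}$ is used again in $(T_{b_q},T_{b_Q}]$. It then has at least $s+2$ uses up to step $T_{b_Q}$, which completes the induction.

For $s=\nu$, the conclusion would contradict Lemma 3.5(b). □

Along a chain, the increases of area add up.

**LEMMA 3.7** Let $K=(198\nu/\eta)^{2\nu+4}$. Every chain satisfies

$$\sum_{q=1}^QV_{i_q}\le\frac{18K}{\eta}V_{b_Q}. \tag{3.13}$$

*Proof.* Write $y_q=\xi_{j_{i_q}}$ and $v^{(q)}=v_{T_{b_q}}$. Among the steps up to $T_{b_Q}$, only those in $(T_{b_{q-1}},T_{b_q}]$ can use $y_q$. Let $E_q$ denote integration over $y_1,\dots,y_q$ alone, with $E_0$ the identity. Define

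$$S_q=E_q[v^{(q)}(v^{(q)})^T],\qquad\mathcal A_q=E\sqrt{\det S_q}.$$

The matrix $S_0$ has rank at most one, so $\mathcal A_0=0$.

We first claim that

$$\mathcal A_q\le a_k\qquad(T_{b_q}\le k\le T_{b_Q}). \tag{3.14}$$

Indeed, $v_k=Mv^{(q)}$, where $\det M=1$ and $M$ does not depend on $y_1,\dots,y_q$. Thus $E_q[v_kv_k^T]=MS_qM^T$ has the same determinant as $S_q$. The function $\sqrt{\det S}$ is concave on positive semidefinite $2\times2$ matrices, so Jensen's inequality gives (3.14).

Next write $v^{(q)}=F_qv^{(q-1)}$, using (3.6). The matrix $F_q$ has determinant one, has degree at most $\nu$ in $y_q$, and does not depend on $y_1,\dots,y_{q-1}$. The vector $v^{(q-1)}$ does not depend on $y_q$. Fix all variables other than $y_1,\dots,y_q$, and put

$$Z(y_q)=F_qS_{q-1}^{1/2}.$$

Then $\det Z=\sqrt{\det S_{q-1}}$, and the mean of $ZZ^T$ over $y_q$ is $S_q$. The Wronskian $\omega_{j_{i_q}}(v^{(q)})$ is a quadratic form in $v^{(q-1)}$, with coefficients determined by $F_q$ and its derivative in $y_q$. Its integral under $E_{q-1}$ is therefore $P\cdot X'-X\cdot P'$, where $X,P$ are the rows of $Z$.

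Apply Lemma 3.4 with $\tau=\eta/18$ and integrate over the remaining variables. Together with (3.7) and $T_{i_q}\le T_{b_q}$, this yields

$$\eta V_{i_q}\le E\,\omega_{j_{i_q}}(v^{(q)})\le\frac\eta{18}\mathcal A_{q-1}+K(\mathcal A_q-\mathcal A_{q-1}).$$

By (3.14) and Lemma 3.5(c), $\mathcal A_{q-1}\le a_{T_{i_q}}\le9V_{i_q}$. Hence

$$\tfrac12\eta V_{i_q}\le K(\mathcal A_q-\mathcal A_{q-1}).$$

Sum over $q$ and use $\mathcal A_Q\le a_{T_{b_Q}}\le9V_{b_Q}$. □

*Proof of Theorem 3.2.* If all $\beta_k$ are positive, Lemma 3.3 shows inductively that no iterate is zero. A value $\beta_k=0$ starts a new run from the nonzero polynomial $x_k$, so the same holds for $\beta_k\ge0$. For fixed stepsizes, the iterates and $D_N$ are therefore continuous in $\beta_2,\dots,\beta_N$. As (3.3) is strict, it suffices to prove (3.4) for positive $\beta_k$. We may also assume that $N\ge C_0r$, since otherwise (3.4) is trivial for large $C$.

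Take the objects of Lemma 3.5, and let $Q=\lceil144K\nu/\eta\rceil$. Each $V_i$ is a sum of at most $\nu$ weights $w_k$ with $T_{i-1}<k\le T_i$. Choose a step $k_i$ in this range with

$$V_i/\nu\le w_{k_i}\le V_i .$$

Consider a block of $Q^\nu$ consecutive indices. By Lemmas 3.6 and 3.7, it contains indices $i\le b$ with $V_i\le V_b/(8\nu)$. Thus $i<b$ and $w_{k_i}\le w_{k_b}/8$. From (3.5),

$$1-\sum_{k_i<k\le k_b}\max\{1-\theta_k,0\}\le\prod_{k_i<k\le k_b}\min\{\theta_k,1\}\le\frac12 .$$

The steps in $(k_i,k_b]$ therefore contribute at least $\frac12$ to $D_N$. Disjoint blocks give disjoint ranges of steps. Hence $D_N\ge\frac12\lfloor J/Q^\nu\rfloor$, and

$$1+D_N\ge\frac{J+1}{2Q^\nu}\ge\frac N{8rGQ^\nu}.$$

Finally, $\nu=O(r\ell)$, $G=O(\ell)$ and $\log Q=O(\nu\ell)$. So $\log(8rGQ^\nu)=O(r^2\ell^3)$, which proves (3.4). □

## 4. Consequences

We first let $\eta_j$ tend slowly to zero.

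**COROLLARY 4.1** Let $f$ be the function (3.1) with $\eta_j=\eta_0/\log(j+e)$. It is twice continuously differentiable, and $\|\nabla^2f-I\|\le\varepsilon$ everywhere.

(a) Steepest descent with unit stepsizes converges Q-superlinearly from every starting point.

(b) For every nonzero polynomial $x_1$ and every $\gamma\in(0,\frac12)$, there is an $N_0$ such that the FR method satisfies (1.8) for all real stepsizes. In particular, no sequence of stepsizes makes it converge R-linearly.

*Proof.* By Lemma 3.1 and its proof, $\|x-\nabla f(x)\|$ is at most $\varepsilon\|x\|$ and is $o(\|x\|)$ as $x\to0$. This proves (a).

For (b), take $r=(\log N)^\gamma$. Then

$$r^2\log^3(r/\eta_N)=O\bigl((\log N)^{2\gamma}(\log\log N)^3\bigr)=o(\log N).$$

The right side of (3.4) thus exceeds $1$ for all large $N$. The FR method has $D_N=0$, so (3.3) cannot hold. □

Any finite number of iterations can be reproduced in finite dimension.

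**COROLLARY 4.2** Let $\varepsilon\in(0,\frac13]$ and $\gamma\in(0,\frac12)$. For every sufficiently large $N$, there is an infinitely differentiable function on $\mathbb R^n$, $n=(N+1)^{N+1}$, with minimizer $0$ and Hessian within $\varepsilon$ of $I$, on which the FR method from a suitable unit vector satisfies (1.8) for this $N$ and all real stepsizes.

*Proof.* Restrict the function of Corollary 4.1 to the space $H_N$ of polynomials in $\xi_0,\dots,\xi_N$ of degree at most $N$ in each variable, and take $x_1=1$. On $H_N$ we have $E[\xi_jx^2]=0$ for $j>N$. The restriction therefore equals $\frac12\|x\|^2$ near $0$ and is infinitely differentiable.

By (1.8), every FR run in $H$ has $t_k\le N$ for $k\le N+1$. So (3.2) gives $g_1,\dots,g_N\in H_N$. These vectors are then also the gradients of the restriction, and the two runs coincide for $N$ steps. □

Thus, for any fixed condition number greater than one, no stepsize rule can guarantee $\|x_k-x^*\|\le Cq^k\|x_1-x^*\|$ for the FR method with constants $C$ and $q<1$ that hold for all functions in all dimensions. Here $x^*$ denotes the minimizer.

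Keeping $\eta_j$ constant gives the converse of Theorem 2.2.

**COROLLARY 4.3** (a) Let $f$ be the function (3.1) with $\eta_j=\eta_0$ for all $j$, and let $x_1$ be a nonzero polynomial. Every R-linearly convergent run of (1.2)–(1.3) with $\alpha_k\in\mathbb R$ and $\beta_k\ge0$ satisfies (1.10).

(b) Prescribe $\theta_k\in[0,1]$, and consider the method $\beta_k=\theta_k\beta_k^{\rm FR}$ with any line search that satisfies (1.5)–(1.7). This method terminates or converges R-linearly, for all functions on $H$ satisfying Assumptions 2.1 and all starting points, if and only if (1.10) holds.

*Proof.* An R-linearly convergent run satisfies (3.3) for some fixed $r\ge3$ and all large $N$. With $\eta_N=\eta_0$, the right side of (3.4) is a fixed positive multiple of $N$. This proves (a), and with it the necessity in (b). Sufficiency is Theorem 2.2. □

The case $\theta_k\in\{0,1\}$ is the FR method with a prescribed restart schedule. Under (1.5)–(1.7), it is R-linearly convergent on the whole class exactly when the restarts have positive lower density. If their lower density is zero, no other choice of stepsizes restores this property.
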